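# Committees of Meteorologists and the Price of Idle Parents in Structure Learning and Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

KWIK-learning a probability that depends on $D$ unknown inputs out of $n$ takes about $n^D$ observations. We ask how much of this cost remains when the relevant inputs cannot hide behind one another, and give three answers. First, for binary factors with unknown tables, if at most $I$ parents are without effect in any one context, the optimal cost is $\tilde\Theta(n^{\lfloor (D+I)/2\rfloor}/\epsilon^2)$ for one factor and $\tilde\Theta(n^{\lceil (D+I)/2\rceil}/\epsilon^2)$ for a whole network. Second, for real inputs pooled by a known smooth rule with positive slopes, the cost is nearly linear in $n$ *if and only if* the rule is an M-estimator. For $D\ge4$, every other such rule costs at least $n^2$. Finally, the worst such rule has exponent $D-1$, and every smaller positive integer also occurs.

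## 1. Introduction

Suppose that none of the $n$ weather stations in your town is right by itself, but some $D$ of them are right together: the chance of rain is a function of their reports. Each morning you must either state that chance accurately or admit that you do not know it. How many admissions will you need?

Diuk, Li and Leffler (2009) treat each possible committee as one meteorologist. Their Adaptive $k$-Meteorologists Algorithm needs $\tilde O(n^D)$ observations, down from the $\tilde O(n^{2D})$ of Strehl et al. (2007). This is unavoidable if rain becomes likelier only when all $D$ members predict it. In that example, however, there are mornings on which no single member's report makes any difference. What if the members always matter?

The question applies directly to a dynamic Bayes network (DBN), where the committee is a factor's parent set. Later work on structure learning has used ergodicity (Chakraborty & Stone, 2011), assumptions on data from a fixed policy (Hallak et al., 2015), or bounded diameter (Guo & Brunskill, 2017; Rosenberg & Mansour, 2021). The regret bound of the last paper still carries a factor $\binom nD$. We keep the inputs adversarial and restrict only how the parents act.

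Our first contribution is the exact exponent for binary factors. Up to rounding, each of the $I$ parents that can be idle at once costs a factor $n$, and each remaining parent costs $\sqrt n$. When no parent is ever idle, as with strictly monotone tables, the exponent is therefore halved a second time: $2D$, then $D$, now $\lfloor D/2\rfloor$.

Our second contribution concerns real-valued reports, such as forecasts or sensor readings. Generalized linear models are known to be cheap to learn (Russo & Van Roy, 2013). We prove a converse, which identifies all the cheap rules among smooth rules with positive slopes. For one output they are the M-estimators, and for a network they are the additive rules. Our third contribution determines how expensive the remaining rules can be.

The closest combinatorial work studies the chain length and non-redundancy of constraints over finite domains (Lagerkvist & Wahlström, 2020; Bessiere et al., 2020). There, low-degree polynomials give upper bounds, including $O(n^{D-1})$ for every Boolean constraint other than a single clause (Chen et al., 2020). Direct products give lower bounds (Brakensiek & Guruswami, 2025; Brakensiek et al., 2025). We use both ideas. The main new steps are Lemmas 5 and 6, which make the two kinds of bounds meet.

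## 2. KWIK Learning Committees

### 2.1. The KWIK Model

In the KWIK model (Li et al., 2008), the environment fixes a target and then presents inputs, which may depend on the whole history. On each input the learner either predicts the target's value or says $\perp$. After a $\perp$ it sees a Bernoulli label whose mean is that value. The learner has *sample complexity* $\zeta$ if, with probability at least $1-\delta$, every prediction has error below $\epsilon$ and there are at most $\zeta$ $\perp$s.

### 2.2. The Committee Problems

An input is a vector $x\in X^n$ of reports, where $X$ is $\{0,1\}$ or $[0,1]$. A *committee* is a function $h(x)=g(x[S])$. Here $S$ is an ordered tuple of at most $D$ distinct stations, and the *rule* $g:X^{|S|}\to[0,1]$ belongs to a known class $\mathcal G$.

- In the *one-town problem*, the target is one committee.
- In the *network problem*, there are $n$ outputs, and output $o$ has its own committee $h_o^*$. A prediction must be accurate for every output. A $\perp$ reveals independent labels for all outputs.

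We write $\zeta_1$ and $\zeta_{\rm net}$ for the optimal sample complexities. Throughout, $D\ge2$ and $\mathcal G$ are fixed, $n$ is large, and $\delta\le1/10$. Tildes hide polylogarithmic factors in $n$, $1/\epsilon$ and $1/\delta$.

### 2.3. Solution

All our upper bounds are attained by Algorithm 1, which keeps least-squares confidence sets like those of Russo and Van Roy (2013). It still enumerates all parent sets, so the saving is in observations and not in computation. Let
$$b_t=2\cdot4^D\ln\big(2^{D+1}n^{D+1}(t+1)/\delta\big).$$

**Algorithm 1** The Committee Algorithm. On input $x$, after $t$ observations:

1. Let $L_o(h)$ be the cumulative squared error of committee $h$ on the labels of output $o$.
2. Let $V_o=\{h: L_o(h)\le\min_{h'}L_o(h')+b_t\}$.
3. If $\max_{h\in V_o}h(x)-\min_{h\in V_o}h(x)<2\epsilon$ for every $o$, predict the midpoints.
4. Otherwise say $\perp$ and record the labels.

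### 2.4. Analysis

We collect two standard tools for upper bounds and two for lower bounds. In the first two lemmas, $x_1,x_2,\dots$ are the inputs on which Algorithm 1 says $\perp$.

**Lemma 1** *Let $\mathcal G$ be a single rule or a closed set of binary tables. With probability at least $1-\delta$, all predictions are accurate, and each $t$ has an output $o_t$ and a witness committee $h_t$ such that the errors $\Delta_{t,s}=h_t(x_s)-h^*_{o_t}(x_s)$ satisfy*
$$|\Delta_{t,t}|\ge\epsilon,\qquad \sum_{s<t}\Delta_{t,s}^2\le4b_t .$$

**Proof:** For an output $o$ and committee $h$, let $\Delta_s=h(x_s)-h_o^*(x_s)$ and $Q=\sum_{s\le t}\Delta_s^2$. Let $\xi_s$ be the label minus its mean. We claim that, with probability $1-\delta$, for all $o,h,t$,
$$\Big|\sum_{s\le t}\Delta_s\xi_s\Big|\le Q/4+b_t/2.\tag{1}$$

For a single rule, $\exp(\pm2\sum\Delta_s\xi_s-Q/2)$ is a supermartingale by Hoeffding's lemma. Ville's inequality and a union bound over at most $n^{D+1}$ pairs $(o,h)$ give (1).

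For tables, fix $o$ and a set of $D$ stations. Split the steps into at most $4^D$ cells according to the reports of these stations and of the true parents. Let $\ell_k=\ln(2^{D+1}n^{D+1}k/\delta)$. The sum of the first $k$ noise terms in a cell exceeds $\sqrt{k\ell_k}$ in absolute value with probability at most $2e^{-2\ell_k}$. These probabilities total less than $\delta$ over all choices. For any committee drawn from the chosen stations, $\Delta_s$ is a constant $\Delta$ on each cell, and $|\Delta|\sqrt{k\ell_k}\le k\Delta^2/4+\ell_k$. Summing over cells gives (1).

By (1), $L_o(h)-L_o(h_o^*)\ge Q/2-b_t$. Hence $h_o^*\in V_o$, and every $h\in V_o$ has $Q\le4b_t$. So predictions are accurate, and at a $\perp$ one of the two extreme committees in Line 3 is a witness. □

**Lemma 2** *Suppose there are $\Phi_s,\theta_t\in\mathbb R^N$, with $\|\Phi_s\|_\infty$ and $\|\theta_t\|_2$ bounded by constants, such that $|\langle\theta_t,\Phi_s\rangle|$ is within constant factors of $|\Delta_{t,s}|$ for all $s\le t$. Then there are $\tilde O(N/\epsilon^2)$ $\perp$s.*

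**Proof:** Consider the first $T$ $\perp$s, and let $\Lambda_t=\mathrm{Id}+\sum_{s<t}\Phi_s\Phi_s^\top$. Then $\theta_t^\top\Lambda_t\theta_t=O(b_T)$, so Cauchy–Schwarz gives $\Phi_t^\top\Lambda_t^{-1}\Phi_t=\Omega(\epsilon^2/b_T)$. Therefore
$$(1+\Omega(\epsilon^2/b_T))^T\le\det\Lambda_{T+1}\le(1+O(T))^N .$$
The bound follows because $b_T$ is logarithmic in $T$. □

These vectors appear only in the analysis, so they may depend on the unknown target.

**Lemma 3** *Suppose there are a base target, inputs $x^1,\dots,x^k$, and $k$ decoy targets as follows. Decoy $j$ agrees with the base on all these inputs except $x^j$. On $x^j$ it differs in one output, by exactly $2\epsilon$, and its value there is bounded away from $0$ and $1$. Then the sample complexity is $\Omega(k\epsilon^{-2}\ln\frac1\delta)$.*

**Proof:** Given a learner with sample complexity $\zeta$, present each input $\lfloor\zeta\rfloor+1$ times in turn. Let $E_j$ be the event that the first prediction on $x^j$ follows at most $2\zeta/k$ $\perp$s on $x^j$ and is accurate for the base.

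In a successful run under the base, at least half of these events occur. So some $E_j$ has probability at least $9/20$ under the base. Under decoy $j$ it implies an error, so it has probability at most $\delta$.

Stop the run once $E_j$ is decided. The two targets differ on at most $2\zeta/k$ observed labels, so the KL divergence between the stopped runs is $O(\zeta\epsilon^2/k)$. By data processing it is at least $\frac9{20}\ln\frac1\delta-\ln2\ge\frac18\ln\frac1\delta$. □

Decoys can be generated from a small pattern, following the direct product of Brakensiek et al. (2025). Write $\mathbf 1=(1,\dots,1)$. A *$(p,q)$-trap* consists of $D$-ary rules $g^*,g\in\mathcal G$ and, for each $a\in\{0,1\}^p$, a point $u(a)\in X^D$ and a number $y(a)$ in the range of $g^*$. We require that:

- each of $u_1(a),\dots,u_D(a),y(a)$ depends on at most $q$ bits of $a$;
- $g(u(a))=y(a)$ for $a\ne\mathbf 1$;
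- $|g(u(\mathbf 1))-y(\mathbf 1)|=2\epsilon$, with $g(u(\mathbf 1))$ bounded away from $0$ and $1$.

**Lemma 4** *A $(p,q)$-trap implies $\zeta_{\rm net}=\Omega(n^{p/q}\epsilon^{-2}\ln\frac1\delta)$. If $y$ is constant, the same bound holds for $\zeta_1$.*

**Proof:** Let $K=\lfloor(n/2D)^{1/q}\rfloor$. Let $B_i$ be the set of bits on which $u_i$ depends, and $B_0$ the set for $y$. For $j\in[K]^p$, create stations named $(i,j|_{B_i})$ for $i\le D$, and an output named $j|_{B_0}$. In the base target, each such output applies $g^*$ to $D$ further stations of its own. This uses at most $2DK^q\le n$ stations, and only one output if $y$ is constant. Unused stations and outputs are fixed arbitrarily.

Decoy $j$ changes output $j|_{B_0}$ so that it applies $g$ to the stations $(i,j|_{B_i})$. Let $a(j,j')\in\{0,1\}^p$ mark the coordinates where $j$ and $j'$ agree. On input $x^{j'}$, station $(i,j|_{B_i})$ reports $u_i(a(j,j'))$, and the private stations of output $j|_{B_0}$ are set so that its base value is $y(a(j,j'))$. This is well defined by the choice of the sets $B_i$. Decoy $j$ differs from the base only when $j'=j$, so Lemma 3 applies with $k=K^p$. □

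## 3. Structure Learning in Factored-state MDPs

In this section the factors are binary, and both the parents and the tables are unknown.

### 3.1. Idle Parents

Fix a margin $0<\lambda\le1/(4D)$. Parent $i$ is *idle* in context $u$ if flipping $u_i$ changes $g(u)$ by less than $\lambda$. Let $\mathcal G_I$ be the closed set of tables that have at most $D$ parents and at most $I$ idle parents in each context. Which parents are idle may vary with the context.

The class $\mathcal G_D$ contains all tables. The class $\mathcal G_0$ contains every table that is monotone in each parent with steps of at least $\lambda$, as well as non-monotone tables such as parity.

**Theorem 1** *For the class $\mathcal G_I$, with $0\le I\le D$ and $\epsilon\le1/(8D)$,*
$$\zeta_1=\tilde\Theta\Big(\frac{n^{\lfloor(D+I)/2\rfloor}}{\epsilon^2}\Big),\qquad \zeta_{\rm net}=\tilde\Theta\Big(\frac{n^{\lceil(D+I)/2\rceil}}{\epsilon^2}\Big).$$

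### 3.2. Analysis

Even a table in $\mathcal G_0$ can have degree $D$, so we work with its level sets instead. Call $P\subseteq\{0,1\}^m$ *thin* if each of its points has at most $I$ neighbors in $P$. Call $\mu:\{0,1\}^m\to\mathbb Z$ *$d$-null* if $\sum_w\mu(w)f(w)=0$ for every polynomial $f$ of degree at most $d$.

**Lemma 5** *Let $d\ge1$.*

*(a) Suppose $m+I\le2d+1$, $P$ is thin, and $u\notin P$. Then no $d$-null $\mu$ supported on $P\cup\{u\}$ has $\mu(u)=1$.*

*(b) Suppose $m+I\le2d$, the sets $P_1,\dots,P_J$ are thin and disjoint, and $u\notin P_1$. Let $\mu_1,\dots,\mu_J$ be $(d-1)$-null, with $\mu_1$ supported on $P_1\cup\{u\}$, $\mu_1(u)=1$, and $\mu_j$ supported on $P_j$ for $j\ge2$. Then $\sum_j\mu_j$ is not $d$-null.*

**Proof:** By adding coordinates fixed at $0$, we may assume that the condition on $m+I$ is an equality. We begin with an eigenvalue comparison of the kind used in coding theory (Friedman & Tillich, 2005).

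The adjacency matrix $\Gamma$ of the cube has eigenvalue $m-2k$ on the parity characters of degree $k$. A $d$-null function involves only characters of degree above $d$. A function $\nu$ supported on a thin set has $\langle\nu,\Gamma\nu\rangle\ge-I\|\nu\|^2$. Together these give:

(†) If $m+I=2d$ and $\nu$ is $(d-1)$-null with thin support, then $\nu$ involves only characters of degree exactly $d$. In particular $\Gamma\nu=-I\nu$.

Also, a nonzero $d$-null function has at least $2^{d+1}$ support points. Indeed, it has at least two, and splitting on a coordinate where these differ gives two nonzero $(d-1)$-null functions.

(a) Flip coordinates so that $u=0$, and let $\nu$ be the restriction of $\mu$ to $P$. With $e_i$ the unit vectors,
$$-I\|\nu\|^2+2\sum_i\mu(e_i)\le\langle\mu,\Gamma\mu\rangle\le-(I+1)(1+\|\nu\|^2),$$
and so
$$\|\nu\|^2+2\sum_i\mu(e_i)+I+1\le0.\tag{2}$$
Let the support of $\mu$ contain $\alpha$ points of weight one and $\beta$ points of larger weight. Since $z^2+2z\ge-1$ and $\mu$ is integral, (2) gives $\beta+I+1\le\alpha$. Thus
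$$4d\le2^{d+1}\le1+\alpha+\beta\le2m-I=4d+2-3I,$$
which is impossible if $I\ge1$.

Now let $I=0$, so $m=2d+1\ge3$. By (2) and integrality, some $\mu(e_i)$ equals $-1$. The restriction of $\mu$ to any face $\{w_i=1\}$ is $(d-1)$-null with thin support. Applying (†) to that face gives
$$\sum_{j\ne i}\mu(w\oplus e_j)=0\quad\text{whenever }w_i=1.\tag{3}$$
Subtracting two such identities shows that $\mu(w\oplus e_i)=\mu(w\oplus e_j)$ whenever $w_i=w_j=1$. Hence $\mu$ takes a single value $c_k$ on the points of each weight $k$, and $c_1=-1$.

At a point of weight two, (3) reads $c_1+(m-2)c_3=0$. Integrality forces $m=3$ and $c_3=1$. Thinness gives $c_2=0$. The values of $\mu$ then sum to $1-3+0+1\ne0$, a contradiction.

(b) Suppose the sum is $d$-null, and let $\nu=\sum_{j\ge2}\mu_j$. By (†), $\nu$ is a polynomial of degree at most $d$. The supports of $\mu_1$ and $\nu$ can meet only at $u$, so
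$$0=\langle\mu_1+\nu,\nu\rangle=\nu(u)+\|\nu\|^2 .$$
Since $z+z^2\ge0$ for integers $z$, the function $\nu$ vanishes outside $u$. Its values sum to zero, so $\nu=0$. Then $\mu_1$ is $d$-null, contradicting (a). □

**Proof of Theorem 1:** The upper bound takes three steps. Assume the event of Lemma 1 and consider the first $T$ $\perp$s. Let $S_t$ and $g_t$ be the parents and table of the witness $h_t$.

*Step 1: removing the noise.* Let $\sigma=\min\{\epsilon,\lambda\}$. For each $t$, sort the at most $2^{D+1}$ entries of $g_t$ and of the true table of $o_t$. Cut the list into *clusters* at every gap of at least $\sigma/2^{D+1}$. Each cluster $C$ has diameter below $\sigma$, so the sets $P_C=g_t^{-1}(C)$ are thin. They are also disjoint.

Say that $s<t$ *conflicts* with $t$ if $h_t(x_s)$ and $h^*_{o_t}(x_s)$ lie in different clusters. By Lemma 1, each $t$ conflicts with at most $E=4^{D+2}b_T/\sigma^2$ earlier steps. Greedy coloring gives a conflict-free set $W$ of at least $T/(E+1)$ steps.

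Fix $t\in W$, and let $C(s)$ be the cluster of $h^*_{o_t}(x_s)$. Then $x_s[S_t]\in P_{C(s)}$ for all earlier $s\in W$. In contrast, $x_t[S_t]\notin P_{C(t)}$, because $|\Delta_{t,t}|\ge\epsilon$.

*Step 2: each step in $W$ enlarges a lattice.* A *gated monomial* of degree $k$ is a degree-$k$ monomial in $x$, multiplied by the indicator that the true parents of one output take one particular value. Define $\Phi(x)\in\{0,1\}^N$ as follows.

- Case A (one town, or a network with $D+I$ odd). Let $d=\lfloor(D+I)/2\rfloor$. List all gated monomials of degree at most $d$.
- Case B (a network with $D+I=2d$). List all gated monomials of degree at most $d-1$ and all plain monomials of degree at most $d$.

Each output has at most $2^D$ gates. So $N=O(n^{\lfloor(D+I)/2\rfloor})$ for one town and $N=O(n^{\lceil(D+I)/2\rceil})$ for a network.

We claim that $\Phi(x_t)$ is not an integer combination of the earlier $\Phi(x_s)$ with $s\in W$. Otherwise $\sum_{s\in W,s\le t}a_s\Phi(x_s)=0$ for integers $a_s$ with $a_t=1$. For each cluster $C$, let $\mu_C(w)$ be the sum of the $a_s$ with $C(s)=C$ and $x_s[S_t]=w$.

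The indicator of $C(s)=C$ is a sum of gates. In Case A, $\mu_{C(t)}$ is therefore $d$-null, contradicting Lemma 5(a) with $u=x_t[S_t]$. In Case B, every $\mu_C$ is $(d-1)$-null and their sum is $d$-null, contradicting Lemma 5(b).

*Step 3: lattice chains are short.* We argue as Helmbold et al. (1992) do. Each step in $W$ either raises the rank of the generated lattice, multiplying its covolume by at most $\sqrt N$, or keeps the rank and at least halves the covolume. The covolume of an integer lattice is at least one. Hence $|W|\le N+\frac N2\log_2N$, and $T=\tilde O(N/\sigma^2)$.

*Lower bound.* Let $g^*(u)=\frac14+\frac1{2D}\sum_{i>I}u_i$. Let each of the first $I$ coordinates of $u(a)$ copy its own bit. Arrange the other coordinates in pairs $(a_l,1-a_l)$, with one new bit per pair. A leftover coordinate is set to $0$ for one town, and copies one more bit for a network.

Put $y(a)=g^*(u(a))$, which depends only on that extra bit, if there is one. Obtain $g$ from $g^*$ by adding $2\epsilon$ at $u(\mathbf 1)$. In both tables every parent $i>I$ has effect at least $\frac1{2D}-2\epsilon\ge\lambda$, and all entries lie in $[\frac14,\frac78]$. This is a $(p,1)$-trap with $p=\lfloor(D+I)/2\rfloor$ for one town and $p=\lceil(D+I)/2\rceil$ for a network. Lemma 4 completes the proof. □

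### 3.3. Exploration

Consider an MDP with known rewards in $[0,1]$, discount $\gamma$, and $A$ actions, each having a DBN with tables in $\mathcal G_I$. Suppose a KWIK learner predicts transition distributions to $\ell_1$ accuracy $\Theta(\epsilon(1-\gamma)^2)$ with sample complexity $\zeta$. Given a planner, KWIK-$R_{\max}$ then has sample complexity of exploration $\tilde O(\zeta/(\epsilon(1-\gamma)^2))$ (Li, 2009).

Running Algorithm 1 for each action, at per-factor accuracy $\Theta(\epsilon(1-\gamma)^2/n)$, gives the upper bound
$$\tilde O\Big(\frac{A\,n^{\lceil(D+I)/2\rceil+2}}{\epsilon^3(1-\gamma)^6}\Big).$$
The bound for Met-$R_{\max}$ (Diuk et al., 2009) has $n^{D+3}$ in the numerator.

## 4. Selecting Real-valued Features

Now let the reports lie in $[0,1]$. The rule $g:[0,1]^D\to[0,1]$ is known, and only the committee is unknown.

### 4.1. Responsive Rules

Call $g$ *responsive* if it is twice continuously differentiable and all its partial derivatives are positive on the closed cube.

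Call $g$ an *M-estimator* if, for each $y$ in its range, there are real functions $\psi_i(\cdot,y)$ such that
$$g(u)=y\iff\sum_i\psi_i(u_i,y)=0 .$$
This is the estimating-equation form of Huber (1964), with a separate score for each member. Call $g$ *additive* if $g(u)=\phi(\sum_i\psi_i(u_i))$ with $\phi$ one-to-one. Neither definition assumes any regularity of $\psi_i$ or $\phi$.

**Theorem 2** *Let $g$ be responsive, $D\ge3$, and $\epsilon$ small enough in terms of $g$.*

*(i) If $g$ is an M-estimator, then $\zeta_1=\tilde\Theta(n/\epsilon^2)$. Otherwise $\zeta_1=\Omega(n^2/\epsilon^2)$ for $D\ge4$, and $\zeta_1=\Omega(n^{3/2}/\epsilon^2)$ for $D=3$.*

*(ii) If $g$ is additive, then $\zeta_{\rm net}=\tilde\Theta(n/\epsilon^2)$. Otherwise $\zeta_{\rm net}=\Omega(n^2/\epsilon^2)$. Every non-additive M-estimator has $\zeta_{\rm net}=\tilde\Theta(n^2/\epsilon^2)$.*

### 4.2. Analysis

We show that a level surface either has an additive equation or contains a trap. The local criteria are classical. They are the separability condition of Leontief (1947) and Debreu (1960), and the closure condition for planar webs (Blaschke & Bol, 1938). Chateauneuf and Wakker (1993) study the passage from local to global additivity. We need a version with uniform constants.

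**Lemma 6** *Let $G$ be a $C^2$ function with positive partial derivatives $G_i$ on a compact box in $\mathbb R^m$, $m\ge3$. Suppose its set $M$ of interior zeros is nonempty. Let $(p,q)=(2,1)$ if $m\ge4$, and $(p,q)=(3,2)$ if $m=3$. Then one of the following holds.*

*(A) There are functions $\psi_i$ with $|\psi_i|\le C$ and $|G(u)|/C\le|\sum_i\psi_i(u_i)|\le C|G(u)|$ on the box. The constant $C$ depends only on the box, a lower bound on the $G_i$, and upper bounds on the first and second derivatives.*

*(B) For every small $\epsilon$ there are points $u(a)$, $a\in\{0,1\}^p$, in a fixed compact part of the interior, with each coordinate depending on at most $q$ bits, such that $G(u(a))=0$ for $a\ne\mathbf 1$ and $|G(u(\mathbf 1))|=2\epsilon$.*

**Proof:** Let $r_{ij}=G_i/G_j$, and consider the following condition (∗).

- For $m\ge4$: $r_{ij}(u^0)=r_{ij}(u^1)$ whenever $u^0,u^1\in M$ agree in coordinates $i$ and $j$.
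- For $m=3$: whenever four points $u^{ab}=(s_a,t_b,z_{ab})$, $a,b\in\{0,1\}$, lie in $M$, the numbers $r^{ab}=r_{12}(u^{ab})$ satisfy $r^{00}r^{11}=r^{01}r^{10}$.

*Step 1: if (∗) fails, then (B) holds.* Let $m\ge4$, and take $u^0,u^1,i,j$ violating (∗). Move coordinate $i$ at unit speed. By the implicit function theorem we can move coordinate $j$, with initial speed $-r_{ij}(u^0)$, so that $u^0$ stays in $M$. The same motion applied to $u^1$ changes $G$ at the initial rate
$$G_j(u^1)\big(r_{ij}(u^1)-r_{ij}(u^0)\big)\ne0.$$
Stop when $|G|=2\epsilon$ there. One bit decides whether coordinates $i,j$ have moved. The other bit takes the remaining coordinates from $u^0$ or from $u^1$.

Let $m=3$, and take four points violating (∗). Keep the $z_{ab}$ fixed and move $s_0$ at unit speed. Move $t_0,t_1,s_1$ so that $u^{00},u^{01},u^{10}$ stay in $M$. Their initial speeds are $-r^{00}$, $-r^{01}$ and $r^{00}/r^{10}$. So $G(u^{11})$ changes at the initial rate
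$$G_2(u^{11})\big(r^{11}r^{00}/r^{10}-r^{01}\big)\ne0.$$
Again stop at $2\epsilon$. The three bits are $a$, $b$, and whether the motion has been made.

From now on assume (∗).

*Step 2: local additivity.* Near any of its points, $M$ is a $C^2$ graph $u_m=F(u_1,\dots,u_{m-1})$ over an open box, and $F_i/F_j=r_{ij}$. We claim that on this box $r_{ij}=w_i(u_i)/w_j(u_j)$ for $i,j<m$, with positive $C^1$ functions $w_i$.

For $m=3$, fix $s_0,t_0$ in (∗). For $m\ge4$, each $r_{ij}$ is a function of $(u_i,u_j)$. For $2\le i<m$, let $w_i$ be $r_{i1}$ with $u_1$ frozen at one common value. Then $r_{ij}=w_i/w_j$ for $i,j\ge2$. Consequently $r_{1j}w_j$ is the same for all $2\le j<m$. There are at least two such $j$, so this function depends only on $u_1$. Call it $w_1$.

In coordinates $\chi_i(u_i)$ with $\chi_i'=w_i$, all partial derivatives of $F$ are equal. Hence $F=f(\sum_{i<m}\chi_i)$ for a $C^2$ function $f$ with $f'<0$. Thus $M$ is locally given by $\sum_{i<m}\chi_i(u_i)-f^{-1}(u_m)=0$. With $w_m=-(f^{-1})'$, comparing normal vectors shows that $r_{ij}=w_i/w_j$ locally on $M$ for all $i,j\le m$.

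*Step 3: global additivity.* The set $M$ is connected. To see this, identify the open box with $\mathbb R^m$ by increasing maps of the coordinates. Along each line parallel to $\mathbf 1$, $G$ increases strictly from a negative limit to a positive one. Projection along these lines maps $\mathbb R^m$ continuously onto $M$. The same argument shows that every nonempty slice $M\cap\{u_i=s\}$ is connected.

For each $i$, choose two other indices $j,l$. Let $\alpha_i$ be the derivative of $\ln r_{ij}$ along the tangent vector $e_i-r_{il}e_l$ of $M$. It is bounded in terms of the derivatives of $G$. By Step 2 it locally equals $(\ln w_i)'(u_i)$. It is therefore constant on each slice, and defines a continuous function on the open interval $J_i=\{u_i:u\in M\}$.

Fix $\bar u\in M$. Put
$$W_i(s)=G_i(\bar u)\exp\int_{\bar u_i}^s\alpha_i\quad\text{on }J_i,$$
and $W_i=1$ elsewhere. Let $\psi_i(s)=\int_{\bar u_i}^sW_i$ and $\Psi(u)=\sum_i\psi_i(u_i)$.

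Locally $W_i$ is a constant multiple of $w_i$. So $r_{ij}W_j/W_i$ is locally constant on $M$, and since it equals one at $\bar u$, it equals one throughout. Hence $\nabla\Psi$ is normal to $M$, and $\Psi=0$ on $M$.

*Step 4: comparison.* Let $u$ be an interior point with $G(u)>0$. The segment from $u$ to the lowest corner meets $M$ at a point $u'\le u$. All $G_i$ and $W_i$ lie between two positive constants. So both $G(u)$ and $\Psi(u)$ are within constant factors of $\|u-u'\|_1$. The case $G(u)<0$ is symmetric, and continuity covers the boundary. This proves (A). □

**Proof of Theorem 2:** Moving one coordinate away from the center of the cube gives a $(1,1)$-trap with constant $y$. So both complexities are always $\Omega(n/\epsilon^2)$.

We also use one observation. If a sum of functions of $a$, each ignoring some bit, vanishes at all $a\ne\mathbf 1$, then it vanishes at $\mathbf 1$. The reason is that its alternating sum over $\{0,1\}^p$ is zero.

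(i) Apply Lemma 6 to $G=g-y$ for each $y$ in the interior of the range of $g$. At the two extreme values of $y$, (A) holds directly with $\psi_i(s)=s$ or $\psi_i(s)=s-1$.

If $g$ is not an M-estimator, then (A) fails for some $y$. So (B) gives a trap with constant $y$, and Lemma 4 applies.

If $g$ is an M-estimator, the observation applied to $\sum_i\psi_i(u_i(a),y)$ rules out (B). So (A) holds for every $y$, with one constant $C$. Use the functions from (A), and let $y_s=h^*(x_s)$. Give $\Phi_s$ the entry $\psi_i(x_s[k],y_s)$ for each seat $i\le D$ and station $k\le n$. Let $\theta_t$ indicate the $D$ seat–station pairs of the witness. Lemma 2 applies with $N=Dn$.

(ii) Apply Lemma 6 to $G(u,u_{D+1})=g(u)+u_{D+1}$ on $[0,1]^D\times[-1,0]$. Here $m=D+1\ge4$.

In case (B), put $y(a)=-u_{D+1}(a)$. Since $y$ ignores a bit, all its values occur at some $a\ne\mathbf 1$ and lie in the range of $g$. We obtain a $(2,1)$-trap. Moreover $g$ is not additive, by the observation applied to $\sum_i\psi_i(u_i(a))-\phi^{-1}(y(a))$.

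In case (A), $g$ and $\sum_{i\le D}\psi_i(u_i)$ have the same level sets, so $g$ is additive. Give $\Phi_s$ the entries $\psi_i(x_s[k])$ and $\psi_{D+1}(-h_o^*(x_s))$ for all $i,k,o$. Lemma 2 applies with $N=(D+1)n$.

Finally, for any M-estimator, one copy of the features from (i) per output gives $N=Dn^2$. □

**Examples.** Let $D\ge4$. The first two rules below are the softmax operators compared by Asadi and Littman (2017). Entries omit $\epsilon^{-2}$ and logarithms.

| Rule | $\zeta_1$ | $\zeta_{\rm net}$ |
|---|---|---|
| Mellowmax, $\ln(\frac1D\sum_ie^{u_i})$ | $n$ | $n$ |
| Boltzmann average, $\sum_iu_ie^{u_i/2}/\sum_ie^{u_i/2}$ | $n$ | $n^2$ |
| Mean plus a quarter of the variance | $n^2$ | $n^2$ |

The first rule is additive. The second is an M-estimator with score $e^{s/2}(s-y)$. For it,
$$r_{12}=e^{(u_1-u_2)/2}\,\frac{2+u_1-g}{2+u_2-g}$$
depends on $u_3$ when $u_1\ne u_2$, so (∗) fails in the network problem.

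The third rule has $r_{12}=(2+u_1-\mu)/(2+u_2-\mu)$, where $\mu$ is the mean. Where $u_1\ne u_2$ and $u_3\ne u_4$, moving $u_3,u_4$ along a level set changes $\mu$, so (∗) fails already for one town. This rule is a quadratic polynomial, so Lemma 2 applies with $N=O(n^2)$, using the monomials and the true output values as features. The gap in Theorem 2(i) is therefore sharp for $D\ge4$.

Responsiveness cannot be dropped. For odd $D$, the median has a $(\frac{D+1}2,1)$-trap: hold $\frac{D-1}2$ reports at $\frac12$ and set the others to $\frac12+2\epsilon a_i$.

### 4.3. The Range of Exponents

With real inputs, responsiveness always saves a factor of $n$, and in the worst case it saves essentially no more.

**Theorem 3** *Every responsive rule has $\zeta_1=\tilde O(n^{D-1}/\epsilon^2)$. For each integer $1\le j\le D-1$, some responsive rule has $\zeta_1=\tilde O(n^j/\epsilon^2)$ and, for every $\tau>0$ and all $\epsilon$ small enough in terms of $\tau$, $\zeta_1=\Omega(n^{j-\tau}/\epsilon^2)$.*

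**Proof:** Extend $g$ in its first argument with slope one outside $[0,1]$. For each $(D-1)$-tuple $R$ of stations, let $\rho_s(R)\in[-1,2]$ solve $g(\rho,x_s[R])=h^*(x_s)$. The error of committee $(k,R)$ is within constant factors of $x_s[k]-\rho_s(R)$. Lemma 2 applies with $N\le n+n^{D-1}$.

For the second claim, let $c_i=e^{-i}$ and
$$g(u)=\frac14+\frac1{2D}\sum_{i\le D}u_i+\max\Big\{0,\sum_{i\le j}c_i\big(u_i-\tfrac12\big)\Big\}^3 .$$
This rule is responsive. Lemma 2 gives the upper bound, with one feature per station, one for the cubic term of each $j$-tuple, and the feature $\frac14-h^*(x_s)$.

The lower bound places committees on a sphere, as in Behrend (1946) and in lower bounds for rectified linear units (Dong et al., 2021). Fix a large integer $K$. Regard $\mathbf v=(v_1,\dots,v_j)$, with $v_i\in[K]^r$, as a word of length $r$ over the alphabet $[K]^j$. Put
$$w_{\mathbf v}=\sum_{i\le j}c_iv_i,\qquad v_{j+1}=-\sum_{i\le j}v_i.$$
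The $c_i$ are linearly independent over $\mathbb Q$, so different letters give coordinates of $w_{\mathbf v}$ that differ by at least some $\beta=\beta(j,K)>0$.

A Hamming ball of radius $r/K$ contains at most $2^rK^{jr/K}$ words, and $\|w_{\mathbf v}\|$ takes at most $(r+1)^{K^j}$ values. Greedy selection and pigeonholing therefore give a set $\mathcal C$ of words with pairwise distance above $r/K$, a common norm $\|w_{\mathbf v}\|=\rho$, and
$$|\mathcal C|\ge K^{jr(1-1/K)}\,2^{-r}(r+1)^{-K^j}.$$
Distinct words in $\mathcal C$ satisfy $\langle w_{\mathbf v},w_{\mathbf v'}\rangle\le\rho^2-\beta^2r/(2K)$.

Create a station $(i,v)$ for each $i\le j+1$ and each possible value $v$ of $v_i$. Add $D$ dummy stations that always report $\frac12$ and form the base committee. Decoy $\mathbf v\in\mathcal C$ puts station $(i,v_i)$ in seat $i\le j+1$ and dummies in the other seats.

Let $0<\omega\le\beta^2/(2K)$. Set $s_1=-s_{j+1}=(\omega-\rho^2/r)/c_1$, and $s_i=0$ otherwise. On input $x^{\mathbf v'}$, station $(i,v)$ reports
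$$\tfrac12+\kappa\big(\langle w_{\mathbf v'},v\rangle/r+s_i\big),$$
where $\kappa=\kappa(j,K)>0$ keeps all reports in $[0,1]$.

The reports of every decoy sum to $D/2$, as do those of the base. For decoy $\mathbf v$ on input $x^{\mathbf v'}$, the sum inside the cubic term is
$$\kappa\big(\langle w_{\mathbf v'},w_{\mathbf v}\rangle/r-\rho^2/r+\omega\big).$$
This equals $\kappa\omega$ if $\mathbf v=\mathbf v'$ and is at most zero otherwise. For small $\epsilon$ we can choose $\omega$ with $(\kappa\omega)^3=2\epsilon$, and Lemma 3 applies with $k=|\mathcal C|$.

The construction uses at most $(j+1)(jK)^r+D$ stations. Taking the largest $r$ that fits,
$$\frac{\ln|\mathcal C|}{\ln n}\ge\frac{j(1-1/K)\ln K-\ln2}{\ln(jK)}-o(1),$$
which exceeds $j-\tau$ for large $K$. □

## 5. Conclusions

The $n^D$ cost of structure learning depends on parents being able to hide. For binary factors, limiting idleness lowers the exponent to $(D+I)/2$, rounded down for one factor and up for a network. For real-valued features under a responsive rule, a committee is nearly as cheap as a single meteorologist exactly when its rule is an M-estimator. One least-squares algorithm attains all of these upper bounds without knowing the representations used to prove them.

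Several questions remain. We do not know whether a responsive rule with $D=3$ attains the exponent $3/2$, or what replaces Theorem 1 for factors with three or more values. Our lower bounds concern KWIK prediction, and we do not claim that the exploration bound of Section 3.3 is optimal.
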